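# Flow Maps for Uniform Discrete Diffusion: Sharp Error Rates for Deterministic Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow map language models are motivated in part by an impossibility result: a deterministic map on a finite set cannot split probability mass, so discrete diffusion has no exact flow map in general. We determine how far this result extends to approximate flow maps for uniform-state diffusion on sequences of length $L$. We first strengthen it. For a simple product distribution, every deterministic map between two suitable nearby noise levels has total variation error $\Omega(L^{-1/2})$. We then match this bound. Fix the vocabulary, and suppose that some set of tokens is over-represented by a fixed margin in every data sequence. Then one semigroup of deterministic maps on token sequences follows the diffusion marginals with error $O(L^{-1/2})$ at all times bounded away from the endpoints. It reaches the data with exponentially small error. If the state carries one extra symbol with $K$ values, no assumption on the data or the times is needed, and the optimal worst-case error for flows started from noise is $\Theta(1/K)$. These optimal maps are not computationally efficient. For the same biased data, however, seeding a sufficiently accurate stochastic sampler with a hash of its own state attains the $L^{-1/2}$ rate up to one logarithm.

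## 1 Introduction

A flow map carries a sample from one noise level to another deterministically, and its jumps compose. Lee et al. [1] use this structure to generate text in one step from Gaussian noise. They argue that discrete diffusion lacks it. Their Proposition 3.5 shows that, given any distribution on a finite set, some target distribution is not a pushforward of it. The same obstruction has led others to attach continuous variables to every token in order to sample deterministically [2, 3].

That proof uses a target with one atom lighter than every atom of the source. For uniform noise on sequences of length $L$ over a vocabulary $V$, it certifies an error of only about $|V|^{-L}$. It therefore leaves open whether approximate flow maps exist.

A single jump from noise to data is a matter of rounding. A flow map must also pass through all the intermediate marginals, and this is harder. Once two trajectories meet they never separate, whereas the probability of a given sequence can rise and later fall.

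We find the size of the resulting obstruction. Our **main contributions** are:

- **A polynomial lower bound.** For independent tokens drawn uniformly from at most half of the vocabulary, every deterministic map between suitable noise levels has error at least $1/(200\sqrt L)$ when $L$ is large (Theorem 3.1).
- **A matching construction.** For every data distribution, we construct a flow map on $V^L$ whose error is controlled by the redundancy of the noised data (Theorem 3.2). For a fixed vocabulary, data with biased token frequencies, and times away from the endpoints, the optimal worst-case error is $\Theta(L^{-1/2})$ (Corollary 3.3). The tokens may be arbitrarily dependent.
- **The value of one extra token.** With one auxiliary symbol taking $K$ values, the optimal worst-case error from noise is $\Theta(1/K)$, over all data and all times (Theorem 3.4).
- **An explicit construction.** Hashing turns a sufficiently accurate stochastic sampler into a flow map on $V^L$. Its error is $O(L^{-1/2}\log L)$ in the setting of Corollary 3.3 (Section 4).

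## 2 Background

Let $v=|V|\ge2$, $L\ge 2$ and $S=V^L$, and let $p$ be a data distribution on $S$. We write $f_\#q$ for the pushforward of $q$ by $f$, and $\mathsf{TV}(q,q')=\sum_y(q(y)-q'(y))_+$. Logarithms are natural.

**Uniform-state diffusion.** Let $T_\rho$ be the kernel that independently keeps each token with probability $\rho$ and otherwise resamples it uniformly [4]. It is symmetric and doubly stochastic. As in [1], time runs from noise to data:
$$p_t=T_tp,\qquad p_s=T_{s/t}\,p_t\quad(0\le s<t\le1).$$
Thus $p_0$ is uniform and $p_1=p$.

**Discrete flow maps.** A *discrete flow map* is a family of maps $X_{s,t}:S\to S$, for $0\le s\le t\le1$, such that
$$X_{s,s}=\mathrm{id},\qquad X_{u,t}\circ X_{s,u}=X_{s,t}\quad(s\le u\le t).\tag{1}$$
We require (1) to hold exactly. The error at time $t$ is
$$e_t=\mathsf{TV}\big((X_{0,t})_\#p_0,\;p_t\big).$$
Pushforwards contract total variation, so these errors control every jump:
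$$\mathsf{TV}\big((X_{s,t})_\#p_s,\;p_t\big)\le e_s+e_t.\tag{2}$$

**Masked diffusion** starts from a point mass. Every deterministic map then has error at least $1-\max_y p(y)$ at the final time, so the conclusion of [1] is robust for masking. We study the uniform process from here on. Appendix A discusses related work.

## 3 Theoretical Framework

### 3.1 A quantitative obstruction

The difficult jumps turn out to be short ones, during which a bounded number of tokens is denoised.

**Theorem 3.1.** *Let $U\subset V$ be nonempty with $\pi=|U|/v\le1/2$. Let $p$ be uniform on $U^n\times V^{L-n}$, where $n\le L$. For $s\in(0,1)$, put*
$$\beta=\pi+s(1-\pi),\qquad \sigma^2=n\beta(1-\beta),\qquad t=s+\frac1{20(1-\pi)n}.$$
*If $\sigma\ge\max\{80,1/s\}$, then $t<1$ and every map $f:S\to S$ satisfies*
$$\mathsf{TV}(f_\#p_s,p_t)\ \ge\ \frac1{400\,\sigma}\ \ge\ \frac1{200\sqrt n}.$$

The proof is in Appendix C.1. The probabilities $p_s(y)$ lie on a geometric sequence of levels, and the lower levels drift downward with time. A deterministic map can only merge atoms, so it must rebuild each of these levels from lighter atoms. Over a short interval there is too little mass available to do so.

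Taking $n=L$ gives the $L^{-1/2}$ bound. Two other choices show what an upper bound must assume. With $n$ a large constant and $s=1/2$, the error stays constant as $L$ grows, so the data must be far enough from uniform. With $n=L$ and $1-s$ a large constant times $1/L$, the error is again constant, so times just before $1$ must be excluded.

### 3.2 Flow maps on token sequences

We measure redundancy by
$$\eta_t(m)=\sum_{y\in S}\min\{p_t(y),\,v^{m-L}\}.$$
This is small when most of $p_t$ lies on far fewer than $v^{L-m}$ sequences. Informally, at least $m$ tokens of the noised text are then redundant.

**Theorem 3.2.** *Let $p$ be any distribution on $V^L$, let $0<m\le L$ and $0<\xi<1$, and put $R=25L^2e^{-\xi m/48}$. There is a discrete flow map such that*
$$e_t\le\eta_t(m)+\frac{96}{m}\sqrt{\frac L\xi}+R\quad\text{for all }t\le1-\xi,\qquad\qquad e_1\le\eta_1(m)+R.$$

The proof is in Appendix C.2. It compares two rates. The marginals move at speed at most about $\sqrt L$ in total variation. Meanwhile, a logarithmic Sobolev inequality shows that denoising moves mass from light atoms to heavy ones fast enough to rebuild the distribution about $m$ times per unit of $\log t$.

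Each rebuilding is a bin-packing problem. We show that, after the sizes of the atoms are averaged over time, a greedy packing loses only exponentially little of the heavy atoms' mass. The errors of order $\sqrt L/m$ therefore do not accumulate.

A weak condition on token frequencies makes $m$ proportional to $L$. Call $p$ *$\gamma$-biased* if there is a set $U\subset V$ such that every sequence in the support of $p$ has at least $(|U|/v+\gamma)L$ tokens in $U$. For text, $U$ could be a list of common words.

**Corollary 3.3.** *Fix $V$, $\gamma\in(0,1/2]$ and $\xi\in(0,1/2)$. As $L\to\infty$,*
$$\sup_{p\ \gamma\text{-biased}}\ \ \inf_X\ \ \sup_{\xi\le s\le t\le1-\xi}\mathsf{TV}\big((X_{s,t})_\#p_s,\;p_t\big)=\Theta(L^{-1/2}),$$
*where the infimum is over discrete flow maps. The maps attaining the upper bound also satisfy $e_t=O(L^{-1/2})$ on $[\xi,1-\xi]$ and $e_1\le e^{-\Omega(L)}$.*

The proof is in Appendix C.3. If the frequency condition fails on a set of probability $\varepsilon$, we can condition it away, which adds at most $\varepsilon$ to each $e_t$.

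### 3.3 Flow maps with one extra token

Now enlarge the state space to $S\times[K]$, which is still finite. A *flow map with a register of size $K$* is a family satisfying (1) on this space. We start it from the uniform distribution at time $0$, and let $e_t$ be the total variation distance between the $S$-marginal at time $t$ and $p_t$.

**Theorem 3.4.** *Let $K\ge4$. For every $p$ there is a flow map with a register of size $K$ such that*
$$\sup_{0\le t\le1}e_t\le\frac3K+3\cdot2^{-\lfloor K/4\rfloor}.$$
*Conversely, for every $V$, $L$ and $K$, there is a $p$ for which every such flow map has $e_1\ge1/(6K)$.*

The proof is in Appendix C.4. It represents the probability of each sequence by a few dyadic pieces, which the register keeps apart. The register need not remain uniform or independent of the text, which is how the construction avoids Theorem 3.1.

For the vocabulary of size $50{,}257$ used in [1], one extra token gives error below $6\cdot10^{-5}$, for every length, data distribution and time.

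## 4 Algorithmic Aspects

The preceding constructions sort exponentially many probabilities. We now give one that needs only a stochastic sampler.

**Seeding with the state.** Let $\mathcal A(y;\omega)$ be a sampler that moves from time $s$ to time $t$ using a fixed number of random bits $\omega$. It may take many small ancestral steps internally. Its *error* $\varepsilon$ is the total variation distance between its output law and the true reverse transition from $y$, averaged over $y\sim p_s$.

We replace $\omega$ by $\mathsf{hash}(y)$, where $\mathsf{hash}$ is a uniformly random affine map over $\mathbb F_2$ applied to a binary encoding of $y$. The hash is drawn once and shared by all samples.

**Proposition 4.1.** *Let $p$ be arbitrary, $0\le s<t\le1$ and $0<m\le L$. The map $f(y)=\mathcal A(y;\mathsf{hash}(y))$ satisfies*
$$\mathbb E_{\mathsf{hash}}\,\mathsf{TV}(f_\#p_s,p_t)\le\varepsilon+\eta_t(m)+\sqrt2\,e^{-m(1-s/t)/8}.$$

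The proof is in Appendix C.5. The expectation is outside the distance, so the bound concerns a typical fixed map.

> **Algorithm 1: hashed flow map**
>
> **Require:** a grid $0=t_0<\dots<t_N=1$ and samplers $\mathcal A_j$ from $t_{j-1}$ to $t_j$.
>
> **Once:** draw and store $\mathsf{hash}_1,\dots,\mathsf{hash}_N$.
>
> **To evaluate $X_{s,t}(y)$:** for each $j$ with $s<t_j\le t$, in increasing order, set $y\leftarrow\mathcal A_j(y;\mathsf{hash}_j(y))$. Return $y$.

**Choice of grid.** Algorithm 1 satisfies (1) exactly. Its steps must be long enough to make the exponential term small, and short enough to follow the marginals.

**Corollary 4.2.** *Fix $V,\gamma,\xi$ as in Corollary 3.3, and let $p$ be $\gamma$-biased. Take $t_1=\xi$ and equal later gaps $\delta$, and let $\mathcal A_j$ have error $\varepsilon_j$. With $c=\xi^2\gamma^2/(32\log v)$,*
$$\mathbb E\max_je_{t_j}\le\sum_j\varepsilon_j+4Ne^{-c\delta L}.$$
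*For a suitable $\delta=\Theta(L^{-1}\log L)$,*
$$\mathbb E\sup_{\xi\le t\le1-\xi}e_t\le\sum_j\varepsilon_j+O(L^{-1/2}\log L).$$

**Relation to distillation.** A point mass factorizes over tokens. Hence a tokenwise output layer incurs no factorization error when its target is a deterministic map $X_{s,t}$. Algorithm 1 computes such targets at the cost of running the teacher and the hashes.

## 5 Conclusion

For uniform-state diffusion, the impossibility result of Lee et al. strengthens to an error of order $L^{-1/2}$. For biased data over a fixed vocabulary, at times away from the endpoints, it can be strengthened no further. One extra token reduces the worst-case error from noise to order $1/|V|$, without assumptions on the data.

These results have limitations. They do not show that a shallow network can represent or learn the maps, and the hashed maps are very irregular. Continuous flows may keep an advantage in this respect. The constants in Theorems 3.1 and 3.2 are too large to be informative at $L=1024$. Finally, when the redundancy $m$ is much smaller than $L$, we do not know whether the term $\sqrt L/m$ can be replaced by $m^{-1/2}$.

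## A Related work

**Deterministic generation of discrete data.** The flow maps in [1, 5] act on continuous representations of text. Gourevitch et al. [2] keep the discrete diffusion and add a real-valued residual for each position and token. Suzuki et al. [3] use real-valued herding weights. Murray and Elliott [6] earlier drove Markov chains with a recycled continuous variable. All of these have an infinite state space. Our maps act on $V^L$ or on $V^L\times[K]$.

**Random number conversion.** Approximating one distribution by a deterministic image of another is a classical problem [7]. Kumagai and Hayashi [8] determine the second-order conversion rate between product distributions at fixed accuracy. That is a single conversion. Theorem 3.2 concerns a consistent family of conversions for arbitrary data, and Theorem 3.1 concerns a vanishing error that a fixed-accuracy expansion does not resolve. The usual converse through majorization gives nothing here, because $p_t$ does majorize $p_s$.

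**Techniques.** Greedy packing under a majorization-type condition appears in [9], and dyadic decompositions of probabilities go back to [10]. The variance calculation in Proposition 4.1 is the one behind the leftover hash lemma [11] and channel resolvability [7]. Deriving expansion of small sets from logarithmic Sobolev or hypercontractive inequalities is standard. Time averaging of level-set estimates for a noise semigroup is used, for a different purpose, in [13].

## B Background on the noise semigroup

Let $E_\ell$ average over the $\ell$-th token, and let $\mathcal L=\sum_\ell(I-E_\ell)$. Then $T_{e^{-\tau}}=e^{-\tau\mathcal L}$. Inner products and operator norms use counting measure unless stated otherwise. The Dirichlet form is
$$\mathcal E(f,g)=\langle f,\mathcal Lg\rangle=\frac1{2v}\sum_{y\sim y'}(f(y)-f(y'))(g(y)-g(y')),$$
where the sum is over ordered pairs differing in one token.

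**Functional inequalities.** We use three facts from [12]. The logarithmic Sobolev constant of $I-E_\ell$ is $(1-2/v)/\log(v-1)$, or $1/2$ when $v=2$. It tensorizes, and it implies hypercontractivity. The constant is at least $\alpha=1/(3\log v)$. With $\mu$ uniform on $S$, these facts read
$$\frac{\mathcal E(w,w)}{|S|}\ge\alpha\,\mathbb E_\mu\Big[w^2\log\frac{w^2}{\mathbb E_\mu w^2}\Big],\qquad \|T_{e^{-\tau}}g\|_{L^q(\mu)}\le\|g\|_{L^2(\mu)}\quad(2\le q\le1+e^{4\alpha\tau}).$$

**Lemma B.1.** *For every nonzero $w\ge0$,*
$$\mathcal E(w,w)\ge\alpha\Big(\sum w^2\Big)\log\frac{|S|\sum w^2}{(\sum w)^2}.\tag{3}$$
*If $B\subset S$ has $|B|\le v^{L-m}$ and $0\le\rho\le1$, then*
$$\|\mathbf 1_BT_\rho\|_{2\to2}\le e^{-m(1-\rho)/4}.\tag{4}$$

*Proof.* Jensen's inequality, under the probability measure proportional to $w^2$, gives
$$\mathbb E_\mu\Big[w^2\log\frac{w^2}{\mathbb E_\mu w^2}\Big]\ge\mathbb E_\mu[w^2]\,\log\frac{\mathbb E_\mu w^2}{(\mathbb E_\mu w)^2}.$$
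This proves (3).

For (4), take $q=1+e^{4\alpha(1-\rho)}$, which is allowed because $1-\rho\le-\log\rho$. Hölder's inequality and hypercontractivity bound the norm by $\mu(B)^{1/2-1/q}$. Since $2\alpha\le1$ and $\tanh z\ge3z/4$ on $[0,1]$,
$$\frac12-\frac1q=\frac12\tanh\big(2\alpha(1-\rho)\big)\ge\frac{1-\rho}{4\log v}.\qquad\square$$

**Speed of the marginals.** A sample of $p_t$ is obtained from $L$ independent Bernoulli($t$) indicators through a kernel that does not depend on $t$. The indicators have Fisher information $L/(t(1-t))$. Cauchy–Schwarz and a direct coupling give, respectively,
$$\mathsf{TV}(p_s,p_t)\le\frac12\int_s^t\sqrt{\frac L{u(1-u)}}\,du,\qquad\mathsf{TV}(p_s,p_t)\le L(t-s).\tag{5}$$

**Level sets.** For a nonnegative vector $q$ on $S$ and $a>0$, define
$$n_q(a)=\#\{y:q(y)\ge a\},\qquad H_q(a)=\sum_y(q(y)-a)_+=\int_a^\infty n_q(x)\,dx,$$
$$G_q(a)=\sum_{y:\,q(y)\ge a}q(y)=H_q(a)+a\,n_q(a).$$
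For probability vectors, $|H_q(a)-H_{q'}(a)|\le\mathsf{TV}(q,q')$. By Jensen's inequality and double stochasticity, $H_{p_t}(a)$ is nondecreasing in $t$. Also, $\eta_t(m)=1-H_{p_t}(v^{m-L})$.

## C Theoretical details

### C.1 Proof of Theorem 3.1

Put $\beta'=\pi+t(1-\pi)=\beta+1/(20n)$. Since $n(1-\beta)\ge\sigma^2\ge6400$, we have $\beta'<1$ and hence $t<1$.

*The levels.* A sequence with $k$ of its first $n$ tokens in $U$ has probability $a_k(\beta)$ under $p_s$ and $a_k(\beta')$ under $p_t$, where
$$a_k(x)=v^{n-L}\Big(\frac x{|U|}\Big)^k\Big(\frac{1-x}{v-|U|}\Big)^{n-k}.$$
Both probabilities increase with $k$. Let $\omega=1/(20\sigma)$. Consecutive levels at time $s$ satisfy
$$\log\frac{a_{k+1}(\beta)}{a_k(\beta)}=\log\frac{1-s+s/\pi}{1-s}\ge\log\frac{1+s}{1-s}\ge2s>\omega.\tag{6}$$

Let $\mathcal I$ be the set of integers in $[n\beta-2\sigma,\,n\beta-\sigma]$. The function $\log a_k(x)$ is concave in $x$, and its derivative at $\beta$ is $(k-n\beta)/(\beta(1-\beta))$. For $k\in\mathcal I$ this is at most $-n/\sigma$, so
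$$\log a_k(\beta')\le\log a_k(\beta)-\omega.\tag{7}$$

*A quantity that merging cannot decrease.* For $k\in\mathcal I$, let $g_k$ equal $0$ up to $\log a_k(\beta)-\omega$, equal $1$ from $\log a_k(\beta)$ on, and be linear in between. Set
$$\psi(x)=x\sum_{k\in\mathcal I}g_k(\log x),\qquad\psi(0)=0.$$
Since $\psi(x)/x$ is nondecreasing, $\psi$ is superadditive. Hence $\sum_y\psi(f_\#p_s(y))\ge\sum_y\psi(p_s(y))$.

By (6), the intervals on which the $g_k$ increase are disjoint. Thus $0\le\psi'\le|\mathcal I|+1/\omega\le21\sigma+1$ almost everywhere. It follows that
$$\sum_y\psi(p_s(y))-\sum_y\psi(p_t(y))\le(21\sigma+1)\,\mathsf{TV}(f_\#p_s,p_t).\tag{8}$$

*Denoising decreases it.* Couple $N\sim\mathrm{Bin}(n,\beta)$ and $N'\sim\mathrm{Bin}(n,\beta')$ so that $N\le N'$. The term $g_k$ contributes at least $\Pr(N\ge k)$ to the first sum in (8). By (7), it contributes at most $\Pr(N'>k)$ to the second. The left side of (8) is therefore at least
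$$\sum_{k\in\mathcal I}\big[\Pr(N=k)-\Pr(N\le k<N')\big]\ge\Pr(N\in\mathcal I)-\mathbb E(N'-N).$$
Here $\mathbb E(N'-N)=1/20$.

By the Berry–Esseen theorem [14], the distribution function of $(N-n\beta)/\sigma$ is within $0.56/\sigma$ of the standard normal one. So $\Pr(N\in\mathcal I)\ge0.135-1.12/80>0.12$. We conclude that
$$\mathsf{TV}(f_\#p_s,p_t)\ge\frac{0.07}{21\sigma+1}\ge\frac1{400\sigma}.$$
Finally, $\sigma\le\sqrt n/2$. $\square$

### C.2 Proof of Theorem 3.2

Throughout, let $a_0=v^{m-L}$. We first give a condition under which atoms can be merged into bins of prescribed sizes. We then verify it for time-averaged marginals.

**Lemma C.1 (Packing).** *Let $q$ be a probability vector and $b$ a nonnegative vector on $S$. Suppose that $d\ge0$ and $G_q(a)\le H_b(a)+d$ for all $a\ge a_0$. Then there is a map $f:S\to S$ such that*

1. *$G_{f_\#q}(a)\le G_b(a)+d$ for all $a\ge a_0$;*
2. *$\sum_y(f_\#q(y)-b(y))_+\le\max\{d,\,1-H_b(a_0)\}$.*

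*Proof.* Regard each state $y$ as a bin of capacity $b(y)$. Process the positive atoms of $q$ in nonincreasing order of mass. Put each atom in any bin with enough room, and reject it if there is none.

Suppose an atom of mass $x$ is rejected. Every bin then has less than $x$ room left, so the mass already placed is at least $H_b(x)$. The mass processed so far, including this atom, is at most $G_q(x)$. The mass rejected so far is therefore at most $G_q(x)-H_b(x)$.

This bound is at most $d$ if $x\ge a_0$, and at most $1-H_b(a_0)$ if $x<a_0$. Thus the rejected atoms of mass at least $a_0$ weigh at most $d$ in total. All rejected atoms together weigh at most $\max\{d,1-H_b(a_0)\}$.

Send each placed atom to its bin. There are at most $|S|$ atoms, so the rejected atoms can be sent injectively to empty bins. Define $f$ arbitrarily on states of mass zero. Each state now holds either at most its capacity or a single rejected atom. Both claims follow. $\square$

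To compare $G$ and $H$ at different times, we use a smooth version of them. Let
$$\varphi(r)=\begin{cases}r^2/4,&0\le r\le2,\\ r-1,&r\ge2,\end{cases}\qquad\quad\varphi'(r)=\min\{r/2,1\},$$
and define
$$\Phi_q(a)=a\sum_y\varphi(q(y)/a),\qquad W_q(a)=a\sum_y\varphi'(q(y)/a)^2.$$
For all $r\ge0$ we have
$$\varphi-(\varphi')^2=(r-2)_+,\qquad r\,\mathbf 1_{r\ge1}\le\varphi+3(\varphi')^2,\qquad(\varphi')^2\le r.$$
Hence, for every probability vector $q$,
$$H_q\ge\Phi_q-W_q,\qquad G_q\le\Phi_q+3W_q,\qquad0\le W_q\le1.\tag{9}$$

**Lemma C.2 (Growth at each level).** *For $a\ge a_0$ and $t=e^\theta\in(0,1)$,*
$$\frac d{d\theta}\Phi_{p_t}(a)\ge\frac m3\big(W_{p_t}(a)-v^{-m/2}\big).$$

*Proof.* Let $r=p_t/a$, $w=\varphi'(r)$ and $W=W_{p_t}(a)$. Since $\partial_\theta r=\mathcal Lr$, the derivative equals $a\,\mathcal E(w,r)$. The function $\varphi'$ is nondecreasing and $\tfrac12$-Lipschitz, so
$$a\,\mathcal E(w,r)\ge2a\,\mathcal E(w,w)\ge0.$$
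This proves the claim when $W\le v^{-m/2}$.

Otherwise, apply (3) with $\sum w^2=W/a$ and $\sum w\le1/(2a)$. Using $a|S|\ge v^m$,
$$2a\,\mathcal E(w,w)\ge2\alpha W\log(4a|S|W)\ge2\alpha W\cdot\frac m2\log v=\frac m3W.\qquad\square$$

**Time averaging.** Lemma C.2 involves $W$ throughout a time interval, whereas (9) involves $W$ at its endpoints. Averaging makes these values comparable. Set
$$h=\frac{24}m,\qquad P_\theta=p_{\min\{e^\theta,\,1-\xi/2\}}\quad(\theta\in\mathbb R),$$
and let $Z$ have density $e^{-|z|/h}/(2h)$. For each $F\in\{n,H,G,\Phi,W\}$, write
$$\widetilde F_\theta(a)=\mathbb E\,F_{P_{\theta+Z}}(a).$$
The inequalities (9) hold for these averages as well.

**Lemma C.3.** *Let $\zeta=v^{-m/2}+2e^{-\xi m/48}$. For $a\ge a_0$ and $\theta\le\log(1-\xi)$,*
$$\widetilde G_\theta(a)\le\widetilde H_{\theta+h}(a)+8\zeta.$$

*Proof.* We suppress $a$. Let $\theta_*=\log(1-\xi/2)$, which is at least $\log(1-\xi)+\xi/2$. The function $u\mapsto\Phi_{P_u}$ is Lipschitz, and it is constant after $\theta_*$. By Lemma C.2 and $W\le1$, its derivative is almost everywhere at least
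$$\frac m3\big(W_{P_u}-v^{-m/2}-\mathbf 1_{u>\theta_*}\big).$$
For $u\le\theta+h$, we have $\Pr(u+Z>\theta_*)\le\frac12e^{1-\xi/(2h)}\le2e^{-\xi m/48}$. Averaging gives
$$\partial_u\widetilde\Phi_u\ge\frac m3\big(\widetilde W_u-\zeta\big).\tag{10}$$

Shifting the density of $Z$ by $x$ changes it by a factor of at most $e^{|x|/h}$. Therefore $\widetilde W_u\ge e^{-|u-u'|/h}\,\widetilde W_{u'}$ for all $u,u'$, and
$$\int_\theta^{\theta+h}\widetilde W_u\,du\ge\frac h2\max\{\widetilde W_\theta,\widetilde W_{\theta+h}\}.$$
Integrating (10) and using $mh=24$, we obtain
$$\widetilde\Phi_{\theta+h}-\widetilde\Phi_\theta\ge4\max\{\widetilde W_\theta,\widetilde W_{\theta+h}\}-8\zeta.$$
By (9),
$$\widetilde H_{\theta+h}\ge\widetilde\Phi_{\theta+h}-\widetilde W_{\theta+h}\ge\widetilde\Phi_\theta+3\widetilde W_\theta-8\zeta\ge\widetilde G_\theta-8\zeta.\qquad\square$$

*Proof of Theorem 3.2.* Let $\nu=\sqrt{L/\xi}$. By (5), $\mathsf{TV}(P_\theta,P_{\theta'})\le\nu|\theta-\theta'|$. Since $\mathbb E|Z|=h$,
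$$\mathbb E\,\mathsf{TV}(P_{\theta+Z},P_\theta)\le\nu h.\tag{11}$$
The entries of $T_t$ are at most $(1-(1-t)/2)^L$. Hence every atom of every $P_\theta$ has mass at most $a_*=e^{-\xi L/4}$.

*The grid.* Let $J=1+\lceil m\log L/12\rceil$, which is at most $L^2$. For $1\le j\le J$, put
$$\theta_j=\log(1-\xi)-(J-j)h,\qquad t_j=e^{\theta_j}.$$
Then $t_1\le L^{-2}$ and $t_J=1-\xi$. Put $t_{J+1}=1$.

*The bins.* For $j\le J$, list the states in nonincreasing order of $p_{t_j}$. Give the $i$-th state the capacity $\sup\{a>0:\widetilde n_{\theta_j}(a)\ge i\}$, or $0$ if this set is empty. Call the resulting vector $b_j$.

The function $\widetilde n_{\theta_j}$ is nonincreasing, left-continuous, bounded by $|S|$, and zero above $a_*$. Thus $n_{b_j}=\lfloor\widetilde n_{\theta_j}\rfloor$, which gives
$$G_{b_j}\le\widetilde G_{\theta_j},\qquad H_{b_j}\ge\widetilde H_{\theta_j}-a_*.\tag{12}$$

For probability vectors $q,q'$, we have $(n_q(a)-n_{q'}(a))_+\le\#\{y:q(y)\ge a>q'(y)\}$. The right side integrates over $a$ to $\mathsf{TV}(q,q')$. Since $b_j$ and $p_{t_j}$ are ordered alike, Jensen's inequality and (11) give
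$$\sum_y(b_j(y)-p_{t_j}(y))_+=\int_0^\infty(n_{b_j}-n_{p_{t_j}})_+\,da\le\mathbb E\,\mathsf{TV}(P_{\theta_j+Z},P_{\theta_j})\le\nu h.\tag{13}$$

For the last step, set $b_{J+1}=p$. Monotonicity of $H_{p_t}$ gives $H_p\ge\widetilde H_\theta$ for all $\theta$. Combining this with (12) and Lemma C.3, we have
$$G_{b_j}(a)\le H_{b_{j+1}}(a)+\zeta'\qquad(a\ge a_0,\ 1\le j\le J),\tag{14}$$
where $\zeta'=8\zeta+a_*\le25e^{-\xi m/48}$. In particular $J\zeta'\le R$.

*The maps.* Let $q_0=p_0$. Its atoms are lighter than $a_0$, so Lemma C.1 applies to $(q_0,b_1)$ with $d=0$.

Inductively, apply the lemma to $(q_{j-1},b_j)$ with $d=(j-1)\zeta'$. This gives a map $f_j$, and we set $q_j=(f_j)_\#q_{j-1}$. Part 1 of the lemma and (14) supply the hypothesis for the next step. We obtain $f_1,\dots,f_{J+1}$.

Define $X_{s,t}$ by applying, in increasing order, the maps $f_j$ with $s<t_j\le t$. This family satisfies (1).

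*The error.* For $j\le J$, (11) and (12) give $1-H_{b_j}(a_0)\le\eta_{t_j}(m)+\nu h+a_*$. Part 2 of Lemma C.1 and (13) then yield
$$\mathsf{TV}(q_j,p_{t_j})\le\sum_y(q_j-b_j)_++\sum_y(b_j-p_{t_j})_+\le\eta_{t_j}(m)+2\nu h+R.$$

If $t_j\le t<t_{j+1}$ and $t\le1-\xi$, then $\mathsf{TV}(p_{t_j},p_t)\le\nu h$, and so $\eta_{t_j}(m)\le\eta_t(m)+\nu h$. Hence
$$e_t\le\eta_t(m)+4\nu h+R,$$
and $4\nu h=96\sqrt{L/\xi}/m$. If $t<t_1$, then (5) gives $e_t\le Lt\le1/L\le\nu h$.

At time $1$, part 2 of the lemma with $b_{J+1}=p$ gives $e_1\le\max\{J\zeta',\eta_1(m)\}$. $\square$

### C.3 Proof of Corollary 3.3

Let $U$ witness the bias, and let $\pi=|U|/v$. Let $B$ be the set of sequences with at least $(\pi+\xi\gamma/2)L$ tokens in $U$.

Conditionally on a data sequence, the noised tokens are independent. For $t\ge\xi$, the expected number of them in $U$ is at least $(\pi+\xi\gamma)L$. Hoeffding's inequality therefore bounds both $p_t(S\setminus B)$ and $\mu(B)$ by $e^{-\xi^2\gamma^2L/2}$. With $m=\xi^2\gamma^2L/(4\log v)$,
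$$\eta_t(m)\le p_t(S\setminus B)+v^m\mu(B)\le2e^{-\xi^2\gamma^2L/4}\qquad(\xi\le t\le1).\tag{15}$$
Theorem 3.2 and (2) give all the upper bounds.

For the lower bound, use Theorem 3.1 with $n=L$ and $s=1/2$. Its distribution is $\gamma$-biased because $\pi+\gamma\le1$. Also $\beta\in[1/2,3/4]$, so $\sigma^2\ge3L/16$. For large $L$, the hypotheses hold and $t\le1-\xi$. $\square$

### C.4 Proof of Theorem 3.4

Let $u=1/(K|S|)$ and $\ell_j=2^ju$ for $j\ge0$. Divide $[0,1)$ into $K|S|$ cells of length $u$. We build partitions of $[0,1)$ that coarsen with time, and assign their blocks to distinct states.

*The partitions.* Define
$$M_j(t)=\ell_j\big\lfloor H_{p_t}(2\ell_j)/\ell_j\big\rfloor.$$
This lies in $[0,1]$, is nonincreasing in $j$, is nondecreasing in $t$, and vanishes for large $j$. Cut each interval $[M_{j+1}(t),M_j(t))$ into blocks of length $\ell_j$. Cut $[M_0(t),1)$ into single cells.

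A block of length $\ell_j$ starts at a multiple of $\ell_j$. The length of the block containing a given point is nondecreasing in $t$. Hence the partitions coarsen as $t$ increases.

*Allocating blocks.* Fix $t$, and let $x_j(y)=(p_t(y)-2\ell_j)_+$. Round each $x_j(y)$ up or down to a multiple $c_j(y)$ of $\ell_j$, leaving exact multiples unchanged, so that $\sum_yc_j(y)=M_j(t)$. This is possible because $M_j(t)$ lies between the sum of the downward roundings and the sum of the upward roundings.

If $c_{j+1}(y)>0$, then $c_{j+1}(y)<x_{j+1}(y)+2\ell_j=x_j(y)$. Since $c_{j+1}(y)$ is a multiple of $\ell_j$, it follows that $c_{j+1}(y)\le c_j(y)$ for every $y$. Moreover,
$$c_j(y)-c_{j+1}(y)<x_j(y)-x_{j+1}(y)+3\ell_j\le5\ell_j.$$
We can therefore distribute the blocks of $[M_{j+1}(t),M_j(t))$ so that $y$ receives $(c_j(y)-c_{j+1}(y))/\ell_j\le4$ of them.

*Filling the register.* Let $k=\lfloor K/4\rfloor$. If $p_t(y)>2u$, let $j$ be the largest index with $2\ell_j<p_t(y)$, and let $i=\max\{0,j-k+1\}$. The sequence $y$ received at most $K$ blocks at levels $i,\dots,j$. Assign these blocks to distinct states in $\{y\}\times[K]$. Since $c_{j+1}(y)=0$, their total length is
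$$c_i(y)\ge p_t(y)-3\ell_i\ge p_t(y)-3u-3\cdot2^{-k}p_t(y).$$
If $p_t(y)\le2u$, the last expression is negative, and we assign nothing to $y$ at this stage.

Assign all remaining blocks injectively to unused states. This is possible because there are at most $K|S|$ blocks. Give each state the length of its block as its mass, and mass zero if it has no block. Summing the deficits over $y$ shows that the $S$-marginal is within $3/K+3\cdot2^{-k}$ of $p_t$.

*The maps.* Let $\kappa_t$ send each cell to the first cell of its block at time $t$. Coarsening gives $\kappa_t\circ\kappa_s=\kappa_t$ for $s\le t$. Choose a bijection $\Pi_t$ from cells to $S\times[K]$ that sends the first cell of each block to that block's assigned state. Set
$$X_{s,s}=\mathrm{id},\qquad X_{s,t}=\Pi_t\circ\kappa_t\circ\Pi_s^{-1}\quad(s<t).$$
This family satisfies (1). For $t>0$, the map $X_{0,t}$ pushes the uniform distribution to the one just constructed, and $e_0=0$.

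*The lower bound.* Let $p$ give mass $(K+\frac12)u$ to $\lfloor|S|/2\rfloor$ sequences and mass $(K-\frac12)u$ to another $\lfloor|S|/2\rfloor$. If a sequence remains, give it mass $Ku$. Every pushforward of the uniform distribution on $S\times[K]$ has masses that are multiples of $u$. Hence
$$e_1\ge\lfloor|S|/2\rfloor\,\frac u2\ge\frac1{6K}.\qquad\square$$

### C.5 Proofs for Section 4

*Proof of Proposition 4.1.* Let $\rho=s/t$. The true joint law at times $s$ and $t$ is $\Gamma(y,y')=p_t(y')T_\rho(y',y)$. Let
$$\widehat\Gamma(y,y')=p_s(y)\Pr(f(y)=y').$$
The values $\mathsf{hash}(y)$ are uniform and pairwise independent. So $\mathsf{TV}(\Gamma,\widehat\Gamma)=\varepsilon$, and the values $f(y)$ are pairwise independent.

For $\lambda>0$, let $\mathcal G=\{(y,y'):p_s(y)\le\lambda p_t(y')\}$, and define
$$Q(y')=\sum_{y:\,(y,y')\in\mathcal G}p_s(y)\,\mathbf 1_{f(y)=y'}\ \le\ f_\#p_s(y').$$
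Pairwise independence gives $\operatorname{Var}Q(y')\le\lambda\,p_t(y')\,\mathbb EQ(y')$. Using Cauchy–Schwarz in the last step,
$$\begin{aligned}\mathbb E\,\mathsf{TV}(p_t,f_\#p_s)&\le\sum_{y'}(p_t-\mathbb EQ)_++\sum_{y'}\mathbb E(\mathbb EQ-Q)_+\\&\le\varepsilon+\Gamma(\mathcal G^c)+\frac12\sum_{y'}\sqrt{\lambda\,p_t\,\mathbb EQ}\ \le\ \varepsilon+\Gamma(\mathcal G^c)+\frac{\sqrt\lambda}2.\end{aligned}$$

Let $B=\{y':p_t(y')>v^{m-L}\}$. Then $|B|\le v^{L-m}$ and $p_t(S\setminus B)\le\eta_t(m)$. For $y'\in B$, the indicator of $\mathcal G^c$ is at most $\sqrt{p_s(y)/(\lambda p_t(y'))}$. By (4),
$$\Gamma(\mathcal G^c)\le\eta_t(m)+\lambda^{-1/2}\big\langle\sqrt{p_t},\,\mathbf 1_BT_\rho\sqrt{p_s}\big\rangle\le\eta_t(m)+\lambda^{-1/2}e^{-m(1-\rho)/4}.$$
Taking $\lambda=2e^{-m(1-\rho)/4}$ proves the claim. $\square$

*Proof of Corollary 4.2.* By contraction and the triangle inequality, $\max_je_{t_j}$ is at most the sum of the errors of the individual steps. Every step has $1-t_{j-1}/t_j\ge\delta$. Take $m=8cL$, as in (15). Proposition 4.1 bounds the expected error of step $j$ by $\varepsilon_j+(2+\sqrt2)e^{-c\delta L}$. This proves the first claim.

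For large $L$, choose the grid so that $2\log L\le c\delta L\le4\log L$. Then $N=O(L)$, so $4Ne^{-c\delta L}=O(1/L)$. By (5), passing from a grid time to a time before the next one, within $[\xi,1-\xi]$, adds at most $O(\delta\sqrt L)=O(L^{-1/2}\log L)$. $\square$
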